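# Left Large Deviations of the Maximum Eigenvalue in Covariance Matrices with Symmetric Unimodal Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute, at speed $N^2$, the probability that all eigenvalues of $W=X^\dagger X$ lie below $\zeta N$, where $X$ is an $M\times N$ matrix and $N/M\to c\in(0,1]$. The entries of $X$ (in the complex case, their real and imaginary parts) are i.i.d. with an arbitrary symmetric unimodal law. No moment or log-concavity assumption is made, and every $\zeta>0$ is covered. The rate is an explicit one-dimensional variational formula involving the Laplace transform of a squared entry. For Gaussian entries it reduces to the rate function of Vivo, Majumdar and Bohigas. Among these laws with finite variance, the rate has the Gaussian cubic behaviour at the spectral edge if and only if the tail of the entries is $o(x^{-3})$.

## I. Introduction

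Let $X$ be an $M\times N$ table of data, with one row for each observation. In principal components analysis, the largest eigenvalue $\lambda_{\max}$ of $W=X^\dagger X$ is compared with the value that pure noise would produce. For standard Gaussian noise and $N/M\to c\le1$, this value is close to $x_+N$, where $x_+=(1+c^{-1/2})^2$. Its typical fluctuations follow the Tracy–Widom law [1, 2].

Much smaller values require the whole spectrum to move. Adapting the method of Dean and Majumdar [3], Vivo, Majumdar and Bohigas [4] computed the function $\Phi_-$ in
$$
\mathrm{Prob}[\lambda_{\max}\le\zeta N]=\exp\Big[-\frac\beta2N^2\Phi_-(x_+-\zeta;c)+o(N^2)\Big].\tag{1}
$$
Here $\beta=1$ for real entries and $\beta=2$ for complex entries. Later work gave all-order expansions for Coulomb gases [5] and a rigorous treatment of (1) for general $\beta$ [6]. These results rest on the joint density of the eigenvalues.

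For non-Gaussian entries no such density is available. The right tail, of speed $N$, is known for sharp sub-Gaussian entries [7]. For the left tail there are concentration and small-ball bounds [8, 9], and exact rates when $N$ is fixed or much smaller than $M$ [10]. For the spectral radius of i.i.d. matrices, Han [11] recently proved a bound of speed $N^2$, without identifying the rate. We have not found the analogue of (1) in the literature for any non-Gaussian law at fixed $c$.

We obtain it here for every *symmetric unimodal* law. This means an even density that is non-increasing on $(0,\infty)$, plus a possible atom at $0$. The class contains the uniform, Laplace, Student, Cauchy, symmetric stable and sparse Gaussian laws.

For $0<u\le2\sqrt c$ put
$$
y=\frac{2u(1+c+u)^2}{c(u+2)(u+2c)},\qquad d=\frac{(4c-u^2)^2}{4c(u+2)(u+2c)},\qquad g=\int_u^{2\sqrt c}d(v)\frac{y'(v)}{y(v)}\,\mathrm dv .\tag{2}
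$$
Define a function $K$ on $[0,1+1/c]$ parametrically, and by continuity at the right endpoint, through
$$
\Omega=\frac{yd}{1-d},\qquad K(\Omega)=-\frac12\big[g+\log(1-d)\big].\tag{3}
$$

**Theorem 1.** *Let $\xi$ be symmetric unimodal and not almost surely zero. Let the entries of $X$ be independent copies of $\xi$ if $\beta=1$. If $\beta=2$, let them be independent copies of $(\xi+i\xi')/\sqrt2$, where $\xi'$ is an independent copy of $\xi$. Suppose $M\ge N$ and $N/M\to c\in(0,1]$. Then for every $\zeta>0$,*
$$
\lim_{N\to\infty}\frac1{\beta MN}\log\mathrm{Prob}[\lambda_{\max}\le\zeta N]=-I(\zeta),
$$
*where*
$$
I(\zeta)=-\min_{0\le\Omega\le1+1/c}\Big\{K(\Omega)+\log\mathbb E\,e^{-\Omega\xi^2/(2\zeta)}\Big\}.\tag{4}
$$
*Moreover, $I(\zeta)>0$ exactly when $\zeta<x_+\mathbb E\xi^2$, where $\mathbb E\xi^2=\infty$ is allowed.*

The case $M<N$ follows by transposition. For $c=1$, formula (4) reads
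$$
I(\zeta)=\max_{0\le r\le1}\Big\{-\log\mathbb E\exp\Big(-\frac{2r^2\xi^2}{(1+r)\zeta}\Big)-\frac r2-\frac{r^2}4+\frac12\log(1+r)\Big\}.
$$
For standard Gaussian $\xi$ and $\zeta=1$, the maximum is at $r=3/4$. It equals $\log2-33/64$, the constant found in [4].

**Corollary 2.** *In the setting of Theorem 1, the following hold.*

*(a) Let $\mathbb E\xi^2=1$. Then $I(x_+(1-\delta))\sim\sqrt c\,x_+\delta^3/24$ as $\delta\downarrow0$ if and only if $x^3\,\mathrm{Prob}[|\xi|>x]\to0$.*

*(b) Let $\mathrm{Prob}[|\xi|>x]\sim A_0x^{-\alpha}$ with $A_0>0$, and put $B=A_0|\Gamma(1-\alpha/2)|$. If $2<\alpha<3$ and $\mathbb E\xi^2=1$, then as $\delta\downarrow0$*
$$
I(x_+(1-\delta))\sim\Big(1-\frac2\alpha\Big)\Big(\frac2{\alpha B}\Big)^{2/(\alpha-2)}\delta^{\alpha/(\alpha-2)} .
$$
*If $0<\alpha<2$, then as $\zeta\to\infty$*
$$
I(\zeta)\sim\Big(1-\frac\alpha2\Big)B\Big(\frac{\alpha Bx_+}{2\zeta}\Big)^{\alpha/(2-\alpha)} .
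$$

The cubic law in (a) is the one that matches the left Tracy–Widom tail. It persists for all tail exponents above $3$, although Tracy–Widom fluctuations require a tail $o(x^{-4})$ [12].

The proof replaces the entries one at a time, as in Lindeberg's method [13], by Gaussians whose variances are re-optimized at each step. The main difficulty is to show that an inhomogeneous variance profile is never better than a constant one. This is settled by a variance inequality, Proposition 6.

Several ideas come from earlier work. The reduction of a matrix model with non-Gaussian entries to an invariant one was argued for $\pm1$ entries at high temperature in [14]; see also [15]. Lemma 3(c) is a version of the bilinear central limit theorem studied in [16, 17]. Proposition 6 combines the $H^{-1}$ method of Klartag and of Barthe and Klartag [18] with the use of Gaussian curvature in [19]. Adapting the metric to the quadratic form follows Letwin's extension of the Chen–Klartag inequality [20].

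Section II contains preliminaries. Section III proves a cavity formula and the variance inequality. Section IV proves Theorem 1, and Section V proves Corollary 2. Section VI concludes, and the Appendix contains the computations concerning $K$.

## II. Gaussian, Unimodal and Log-Concave Ensembles: Some Preliminaries

We call the $n=\beta MN$ real coordinates of the matrix *sites*. They are denoted by $e,f$, and their values by $x_e,x_f$.

### A. Gaussian ensemble

For $p\ge0$ let $\gamma_p(\mathrm dx)=(2\pi)^{-1/2}e^{-px^2/2}\mathrm dx$. Regard $g,d,\Omega$ as functions of $y\in(0,x_+]$, and set them equal to $0$ for $y>x_+$. The Gaussian result (1), from [4, 6], states that for $p>0$
$$
\frac1n\log\gamma_p^{\otimes n}\{\lambda_{\max}\le\zeta N\}\longrightarrow G(p)=-\frac12\big[\log p+g(p\zeta)\big].\tag{5}
$$
The left side is convex and $\zeta$-Lipschitz in $p$. Hence the convergence is uniform on bounded subsets of $[0,\infty)$.

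The Appendix checks that $g=c\,\Phi_-$ is given by (2), and proves the following facts. The function $\omega(p)=\Omega(p\zeta)/\zeta$ is non-increasing, and
$$
G'(p)=-\frac1{2(p+\omega(p))},\qquad G(p)+\frac12\log(p+\omega(p))=K(\zeta\omega(p)).\tag{6}
$$
The function $K$ is strictly convex, with
$$
K(0)=0,\qquad K'(0)=\frac1{2x_+},\qquad 2\Omega K'(\Omega)=d .\tag{7}
$$

### B. Unimodal laws

Let $\nu$ be the law of $\xi$, and put $L(\omega)=\log\mathbb E e^{-\omega\xi^2/2}$. The law $\nu$ is a mixture of the uniform laws $\nu_a$ on $[-a,a]$, with $\nu_0=\delta_0$. For $r=\omega^{-1/2}$ and $a>0$,
$$
\int e^{-\omega x^2/2}\nu_a(\mathrm dx)=\frac ra\int_0^{a/r}e^{-x^2/2}\,\mathrm dx .
$$
This is concave in $r$, and its quotient by $r$ has negative derivative. Both properties hold for $a=0$ and pass to mixtures. Therefore
$$
e^{L}\ \text{is a concave function of }\omega^{-1/2},\qquad 0\le-2\omega L'(\omega)<1.\tag{8}
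$$

The function minimized in (4) is convex. Its derivative at $0$ is $1/(2x_+)-\mathbb E\xi^2/(2\zeta)$, which proves the last assertion of Theorem 1. Since $I$ is continuous and the probability is monotone in $\zeta$, it suffices to prove the theorem for $\zeta<x_+\mathbb E\xi^2$.

In this case the minimizer $\Omega_0$ is interior, because $d=1$ at the right endpoint and (8) holds. Let $y_0,d_0$ be the corresponding values of $y,d$. Put $\omega_0=\Omega_0/\zeta$ and $p_0=y_0/\zeta$, so that $\omega(p_0)=\omega_0$. Stationarity gives
$$
s_0:=-2L'(\omega_0)=\frac{d_0}{\omega_0}=\frac1{p_0+\omega_0},\qquad -I(\zeta)=K(\Omega_0)+L(\omega_0).\tag{9}
$$

### C. Log-concave ensembles with a soft barrier

Rescale $\xi$ so that $\beta\zeta=1$, and drop the factor $1/\sqrt2$ from the complex entries. The event of interest is then $\|X\|^2\le N$. For $\kappa>0$ put
$$
w(X)=\det(1-X^\dagger X/N)^{\kappa N}\,\mathbf 1\{\|X\|^2<N\}.
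$$
For $0<t<1$,
$$
(1-t)^{\kappa N^2}\mathbf 1\{\|X\|^2\le tN\}\le w(X)\le\mathbf 1\{\|X\|^2\le N\}.\tag{10}
$$
The function $-\log w-\kappa\|X\|_{HS}^2$ is convex, since it is the sum of an even convex function over the singular values.

Given measures $\mu_e$ on $\mathbb R$, let $Z=\int w\prod_e\mu_e(\mathrm dx_e)$. Until the end of Section III, each $\mu_e$ is either $\delta_0$ or has an even log-concave density. Lebesgue measure is allowed. Sites carrying $\delta_0$ are omitted from all vectors and derivatives. Expectations refer to the probability measure $Z^{-1}w\prod\mu_e$.

We take $N$ large. Constants $C$ depend only on $\kappa$ and $c$, and every $o(1)$ is uniform in the measures $\mu_e$.

We use three standard results [21, 22].

* **Prékopa.** Marginals of log-concave functions are log-concave.
* **Brascamp–Lieb.** For a density proportional to $e^{-U-U_1}$, with $U$ smooth, $\nabla^2U>0$ and $U_1$ convex, one has $\operatorname{Var}F\le\mathbb E\langle(\nabla^2U)^{-1}\nabla F,\nabla F\rangle$.
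* **Caffarelli.** A probability density equal to $e^{-\kappa|x|^2}$ times a log-concave function is the image of the standard Gaussian under a $(2\kappa)^{-1/2}$-Lipschitz map.

In particular,
$$
\operatorname{Var}\Big(\sum_ea_ex_e^2\Big)\le C|a|^2 .\tag{11}
$$

Call a random vector $x$ of dimension at most $2M$ *admissible* if its law is $(1-|x|^2/N)_+^{\kappa N}$ times an even log-concave density on a linear subspace.

**Lemma 3.** *Let $x,y$ be independent and admissible, and fix $k\ge1$.*

*(a) The vector $x$ is a $C$-Lipschitz image of a standard Gaussian. It satisfies the Poincaré inequality with constant $C$, and $\mathbb E|Bx|^k\le C_k\|B\|_{HS}^k$ for every linear map $B$.*

*(b) $\mathbb E(1-|x|^2/N)^{-k}\le C_k$.*

*(c) If $\|B\|\le1$ and $h=\langle x,By\rangle/\sqrt N$, then $\mathbb Eh^2\le C$ and*
$$
\big|\mathbb Ee^{ith}-e^{-t^2\mathbb Eh^2/2}\big|\le C(t^2+|t|^3)N^{-1/2}.
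$$

*Proof.* Part (a) follows from Caffarelli's theorem, $\mathbb Ex=0$ and Gaussian concentration.

An even log-concave density is non-increasing along rays. So $|x|^2/N$ is stochastically smaller than a $\mathrm{Beta}(m/2,\kappa N+1)$ variable, where $m\le2M$ is the dimension of the subspace. This gives (b).

For (c), write $y=T(\mathsf g)$ as in (a). The Gaussian covariance formula, applied at fixed $x$, gives
$$
\mathbb E[hF(h)]=\mathbb E\big[N^{-1}\langle x,Sx\rangle F'(h)\big],
$$
where, with $\mathsf g'$ an independent copy of $\mathsf g$,
$$
S=B\,DT(\mathsf g)\int_0^1\mathbb E_{\mathsf g'}\,DT\big(r\mathsf g+\sqrt{1-r^2}\,\mathsf g'\big)^{\mathsf T}\mathrm dr\;B^{\mathsf T},\qquad\|S\|\le C .
$$
By the Poincaré inequality in $x$, the variable $N^{-1}\langle x,Sx\rangle$ is within $CN^{-1/2}$ in $L^2$ of its $x$-average $v(\mathsf g)$. We have $|v|\le C$, and the choice $F(h)=h$ gives $\mathbb Ev=\mathbb Eh^2$.

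The function $\mathbb E_xe^{ith}$ of $\mathsf g$ is $C|t|N^{-1/2}$-Lipschitz. It is therefore within $C|t|N^{-1/2}$ in $L^2$ of $\chi(t)=\mathbb Ee^{ith}$. Hence
$$
\chi'(t)=-t\,\mathbb Eh^2\,\chi(t)+O\big((|t|+t^2)N^{-1/2}\big).
$$
Integrating this equation proves (c). ∎

A *line* is a row or a column. Let $x$ be a column and $Y$ the rest of the matrix; rows are treated in the same way. Put
$$
R=\begin{pmatrix}1&Y/\sqrt N\\Y^\dagger/\sqrt N&1\end{pmatrix},\qquad Q=\begin{pmatrix}x\\0\end{pmatrix}^{\!\dagger}R^{-1}\begin{pmatrix}x\\0\end{pmatrix}=\langle x,Ax\rangle .
$$
Here $A=A(Y)\ge1$ is a real symmetric matrix indexed by the sites of the line. Schur's formula gives
$$
w(X)=w(Y)(1-Q/N)_+^{\kappa N},\qquad w(Y)=(\det R)^{\kappa N}.\tag{12}
$$
Thus, given $Y$, the vector $x'=A^{1/2}x$ is admissible.

The function $Q$ is jointly convex in $(x,Y)$, because $(v,R)\mapsto v^\dagger R^{-1}v$ is convex for $R>0$. By Prékopa's theorem, the density of $Y$ is $w(Y)$ times a log-concave function.

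For a direction $D$ in the space of $Y$, set $\|D\|_Y=\|R^{-1/2}(\partial_DR)R^{-1/2}\|_{HS}$. Then $-\partial_D^2\log w(Y)=\kappa N\|D\|_Y^2$. The Brascamp–Lieb inequality therefore gives
$$
|\partial_DF(Y)|\le\Lambda(Y)\|D\|_Y\ \text{ for all }Y,D\quad\Longrightarrow\quad\operatorname{Var}F\le\frac{\mathbb E\Lambda^2}{\kappa N}.\tag{13}
$$
Finally, $x'\mapsto R^{-1/2}(x,0)$ is an isometry. Differentiating $R^{-1}$ shows that
$$
\partial_DA=-A^{1/2}E_DA^{1/2},\qquad E_D\text{ symmetric},\qquad\|E_D\|_{HS}\le C\|D\|_Y.\tag{14}
$$

**Lemma 4.** *Let $F_1$ be a function of one line and $F_2$ a function of the rest of the matrix. Then*
$$
\operatorname{Var}\mathbb E[F_1|Y]\le\frac CN\operatorname{Var}F_1,\qquad\operatorname{Cov}(F_1,F_2)^2\le\frac CN\operatorname{Var}F_1\operatorname{Var}F_2 .
$$

*Proof.* By approximation we may take $F_1$ bounded. By (12) and (14),
$$
\partial_D\mathbb E[F_1|Y]=\operatorname{Cov}(F_1,S_D\,|\,Y),\qquad S_D=\frac{\kappa\langle x',E_Dx'\rangle}{1-|x'|^2/N}.
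$$
We have $|\nabla_{x'}S_D|\le C|E_Dx'|(1-|x'|^2/N)^{-2}$. Lemma 3(a,b) then gives $\operatorname{Var}(S_D|Y)\le C\|D\|_Y^2$. Apply (13) with $\Lambda^2=C\operatorname{Var}(F_1|Y)$ to get the first inequality. The second follows by Cauchy–Schwarz. ∎

## III. The Cavity Formula and the Variance Inequality

### A. The cavity formula

The barrier acts on each single site as a Gaussian weight. Write $Z_e(\mu)$ for $Z$ with the measure $\mu$ placed at site $e$.

**Proposition 5.** *For each site $e$ there is a number $\omega_e\in[1/C,C]$, depending only on the measures outside the entry containing $e$, with the following properties.*

*(a) For every even log-concave $\mu$, including $\delta_0$, and hence for mixtures of such measures,*
$$
Z_e(\mu)=(1+o(1))\,Z_e(\delta_0)\int e^{-\omega_ex^2/2}\mu(\mathrm dx).
$$

*(b) If $\mu_e=\gamma_p$, then $\mathbb Ex_e^2=(p+\omega_e)^{-1}+o(1)$.*

*(c) If the sites $f$ of a set $T$ carry $\gamma_{p_f}$, then $\omega_e$ is a $CN^{-1/2}$-Lipschitz function of $p\in[0,\infty)^T$ in the Euclidean norm.*

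*Proof.* Let $z\in\mathbb R^\beta$ be the entry containing $e$. After permuting rows and columns, write
$$
X=\begin{pmatrix}z&x^\dagger\\y&Y\end{pmatrix},\qquad x'=(1-Y^\dagger Y/N)^{-1/2}x,\qquad y'=(1-YY^\dagger/N)^{-1/2}y .
$$
Put $a=1-|x'|^2/N$, $b=1-|y'|^2/N$ and $h=x'^\dagger Y^\dagger y'/N$. Schur's formula gives
$$
w(X)=w(Y)\,a_+^{\kappa N}\,b_+^{\kappa N}\Big(1-\frac{|z+h|^2}{Nab}\Big)_+^{\kappa N}.
$$

Fix $Y$. The factors $a_+^{\kappa N}$ and $b_+^{\kappa N}$, together with the site measures, define independent admissible laws for $x'$ and $y'$. Let $m_Y(z)$ be the average of the last factor under these laws.

By Lemma 3(a,b), the variables $a$ and $b$ have variances $O(1/N)$ and means $\bar a,\bar b\in[1/C,1]$. Also $(1-t/N)_+^{\kappa N}\to e^{-\kappa t}$ uniformly in $t\ge0$. Hence $m_Y(z)$ differs by $o(1)$ from the average of $\exp(-\kappa|z+h|^2/(\bar a\bar b))$.

Write this Gaussian function as a Fourier integral. Since $\|Y\|\le\sqrt N$, Lemma 3(c) applies to each real projection of $h$. Uniformly in $z$ and $Y$, we obtain
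$$
\frac{m_Y(z)}{m_Y(0)}=e^{-\langle z,H_Yz\rangle/2}+o(1),\qquad H_Y^{-1}=\frac{\bar a\bar b}{2\kappa}+\operatorname{Cov}h,\qquad \frac1C\le H_Y\le C.\tag{15}
$$

Next we show that $H_Y$ concentrates. Place the uniform measure on $[-1,1]^\beta$ at the entry $z$. By (15),
$$
\mathbb E[zz^{\mathsf T}|Y]=\psi(H_Y)+o(1),
$$
where $\psi(H)$ is the second-moment matrix of the density proportional to $e^{-\langle z,Hz\rangle/2}$ on the cube. The map $\psi$ is continuous and injective, being the mean map of a minimal exponential family. By Lemma 4 the left side has variance $O(1/N)$. So $H_Y$ is within $o(1)$, in probability, of a deterministic matrix $H$.

The same holds with $\delta_0$ at the entry $z$. Indeed, by (15), the two laws of $Y$ have a density ratio in $[1/C,C]$.

Let $m(z)$ be the partition function with this entry frozen at $z$, divided by its value at $z=0$. It is the average of $m_Y(z)/m_Y(0)$ under the law with $\delta_0$ at the entry. Thus
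$$
m(z)=e^{-\langle z,Hz\rangle/2}+o(1).
$$
For $\beta=2$, complex conjugation of the matrix leaves $m$ invariant, so $H$ may be taken diagonal.

Define $\omega_e$ by $\psi_1(\omega_e)=\mathbb Ex_e^2$. Here $\psi_1$ is the one-dimensional version of $\psi$, and the entry carries the uniform measure on the cube. Then $\omega_e=H_{ee}+o(1)$.

The function $m$ is even and log-concave, with $m(0)=1$. Comparing it with the Gaussian on a large fixed sphere gives $m(z)\le Ce^{-2|z|_1}$. The error in the approximation of $m$ is therefore $o(1)e^{-|z|_1}$. Moreover,
$$
\int(1+x^2)e^{-|x|}\mu(\mathrm dx)\le C\int e^{-\omega_ex^2/2}\mu(\mathrm dx)
$$
for every even log-concave $\mu$, as one checks on uniform measures on centred intervals. This proves (a) and (b).

For (c), the derivative of $\psi_1(\omega_e)$ in a direction $v$ is $-\frac12\operatorname{Cov}(x_e^2,\sum_fv_fx_f^2)$, with $f$ outside the entry. Split the sum into the sites outside the column of $e$ and the remaining sites, which lie outside its row. Lemma 4 and (11) bound each part by $CN^{-1/2}|v|$. Since $\psi_1'$ is continuous and negative, (c) follows. ∎

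### B. The variance inequality

**Proposition 6.** *Suppose each site carries $\delta_0$ or some $\gamma_{p_e}$ with $p_e\ge0$. At sites of the second kind, put $s_e=\mathbb Ex_e^2$ and $d_e=1-p_es_e\in[0,1]$. Then, uniformly in the real coefficients $a_e$,*
$$
\operatorname{Var}\Big(\sum_ea_ex_e^2\Big)\le\sum_ea_e^2\Big(\frac{6s_e^2}{3-2d_e}+o(1)\Big).\tag{16}
$$

The argument of [19], which applies to any symmetric convex barrier, gives the coefficient $2s_e^2/(1-d_e)$. That coefficient is too large for Section IV. The improvement comes from using rows and columns together.

*Proof.* Let $e^{-V}$ be the density of the ensemble, and let $P=\operatorname{diag}(p_e)$.

**Step 1: integration by parts on a line.** Use the notation of (12), and put
$$
\Theta=\frac{2\kappa}{1-Q/N},\qquad\theta=\mathbb E\Theta,\qquad k=\frac{\Theta^2}{4\kappa N}.
$$
Then
$$
\nabla_xV=(P+\Theta A)x,\qquad\nabla_x^2V=P+\Theta A+k\,\nabla_xQ\,\nabla_xQ^{\mathsf T}.\tag{17}
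$$
By Lemma 3, $\theta\in[2\kappa,C]$, every fixed moment of $\Theta$ is bounded, and $\operatorname{Var}(\Theta|Y)\le C/N$. Together with Lemma 4, this shows that $\Theta-\theta\to0$ in every $L^q$ with $q<\infty$.

Set $\Gamma=(P+\theta A)^{-1}$, which is a function of $Y$. Since $A\ge1$,
$$
\|\Gamma\|,\ \|A^{1/2}\Gamma\|,\ \|A^{1/2}\Gamma A^{1/2}\|\le1/\theta .\tag{18}
$$
We have $x=\Gamma\nabla_xV+\rho$, where $\rho=(\theta-\Theta)\Gamma Ax$. By (18) and Lemma 3(a), each $(\Gamma Ax)_e$ has bounded conditional moments. Integration by parts therefore gives
$$
\mathbb E[(x_e-\rho_e)\phi\,|\,Y]=\mathbb E\Big[\sum_f\Gamma_{ef}\partial_f\phi\,\Big|\,Y\Big],\qquad\mathbb E\rho_e^2=o(1),\tag{19}
$$
whenever $\phi$ and $\nabla\phi$ are square integrable. There is no boundary term, because the density vanishes to order $\kappa N$.

Take $\phi=x_f$ in (19) and apply Lemma 4. Sign changes of lines and complex conjugation show that $\mathbb Ex_ex_f=0$ for $e\ne f$. Hence
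$$
\Gamma_{ef}=s_e\delta_{ef}+o(1)\quad\text{in }L^2 .\tag{20}
$$

Let $\Gamma^{\rm row}$ and $\Gamma^{\rm col}$ be the block-diagonal matrices formed from all rows and from all columns. The averaged form of (19) holds at every site for each of these matrices, and also for their mean.

**Step 2: an $H^{-1}$ bound.** Let $\tau$ be one of these three matrices. Consider
$$
F=\sum_e(a'_e+a''_e)x_e^2+tQ,
$$
where $Q$ belongs to one fixed line, and $a'_e=0$ whenever $p_e=0$. We claim that for $0<\delta<1$,
$$
\operatorname{Var}F\le4\sum_e\frac{a_e'^2s_e^2}{1-d_e}+4\sum_{e,f}|a''_ea''_f|\,\mathbb E\tau_{ef}^2+\frac{t^2\,\mathbb Ek^{-1}}{1-\delta}+\frac{o(1)}\delta|a''|^2,\tag{21}
$$
with the convention $0/0=0$.

Choose weights $m_e>0$. On the smooth convex domain $\{V\le r\}$, solve the Neumann problem for
$$
-\sum_em_e(\partial_e^2U-\partial_eV\,\partial_eU)=F-\mathbb E[F\,|\,V\le r].
$$
Put $\phi_e=m_e\partial_eU$; the boundary condition is that $\phi$ is tangent to the boundary. The Bochner–Reilly formula [23], in the coordinates $x_e/\sqrt{m_e}$, has a nonnegative boundary term on a convex domain. It gives
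$$
\operatorname{Var}F=\mathbb E\langle\nabla F,\phi\rangle\ \ge\ \mathbb E\Big[\sum_{e,f}\frac{m_f}{m_e}(\partial_f\phi_e)^2+\langle\nabla^2V\phi,\phi\rangle\Big]\tag{22}
$$
for the conditioned measure. Both $F$ and $\nabla F$ are square integrable, again because $w$ vanishes to high order. Letting $r\to\infty$ and taking a weak limit of $\phi$ gives (22) for the full measure.

We have two lower bounds on the Hessian. The first is $\nabla^2V\ge P+2\kappa$. The second is $\nabla^2V\ge P+k\nabla Q\nabla Q^{\mathsf T}$, which follows from (12) and the joint convexity of $Q$. Hence
$$
\nabla^2V\ge P+(1-\delta)k\nabla Q\nabla Q^{\mathsf T}+2\kappa\delta .
$$
By (19),
$$
\mathbb E\langle\nabla F,\phi\rangle=\mathbb E\Big[2\sum_ea'_ex_e\phi_e+2\sum_{e,f}a''_e\tau_{ef}\partial_f\phi_e+t\langle\nabla Q,\phi\rangle+2\sum_ea''_e\rho_e\phi_e\Big].
$$
Now $\operatorname{Var}F$ is at most twice this expression minus the right side of (22). Complete the square in each of the four terms. This gives (21), with $a_e''^2m_e/m_f$ in place of $|a''_ea''_f|$. Taking $m_e=(|a''_e|+\epsilon)^{-1}$ and letting $\epsilon\downarrow0$ proves the claim.

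**Step 3: one line.** For real coefficients $b_e$ on a line, we prove
$$
\sum_{e\ne f}b_eb_f\,\mathbb E\Gamma_{ef}^2\le\sum_eb_e^2\Big(\frac{d_es_e^2}{2-d_e}+o(1)\Big).\tag{23}
$$
Write $b$ also for the diagonal matrix with these entries. Put
$$
\mathcal T=\mathbb E\operatorname{tr}(b\Gamma b\Gamma),\qquad\eta=\Gamma bx,\qquad S=\langle\nabla_xQ,\eta\rangle=2\sum_eb_ex_e(\Gamma Ax)_e .
$$

We first check that $S$ concentrates.

* Each fixed $L^q$ norm of $S$ is $O(\sqrt N|b|)$.
* Given $Y$, it is a quadratic form in $x'$ of Hilbert–Schmidt norm $O(|b|)$. Its conditional variance is therefore $O(|b|^2)$.
* By (19), its conditional mean is $2\sum_eb_e(\Gamma A\Gamma)_{ee}+o(\sqrt N|b|)$ in $L^2$.
* By (14) and (18), $|\partial_D(\Gamma A\Gamma)_{ee}|\le C\|D\|_Y$. By (13), each $(\Gamma A\Gamma)_{ee}$ has variance $O(1/N)$.

Thus $\operatorname{Var}S=o(N|b|^2)$. Put $\bar k=\theta^2/(4\kappa N)$, $t=\bar k\,\mathbb ES$ and $\mathcal R=\bar k(\mathbb ES)^2$. Then $\mathcal R=O(|b|^2)$, and
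$$
\mathbb E[kS^2]=\mathcal R+o(|b|^2),\qquad t^2\,\mathbb Ek^{-1}=\mathcal R+o(|b|^2).\tag{24}
$$

We bound the variance of $F=\sum_eb_ex_e^2+tQ$ from both sides. For the upper bound, apply (21) with
$$
a'_e=\frac{(1-d_e)b_e}{2-d_e},\qquad a''_e=\frac{b_e}{2-d_e}.
$$
Take $\tau=\Gamma^{\rm col}$ if the line is a row, and $\tau=\Gamma^{\rm row}$ if it is a column. Only pairs $e,f$ within one entry then contribute to the double sum, and (20) evaluates these. Letting $\delta\to0$ slowly, we get
$$
\operatorname{Var}F\le4\sum_e\frac{b_e^2s_e^2}{2-d_e}+\mathcal R+o(|b|^2).\tag{25}
$$

For the lower bound, let $\Delta=\langle\eta,\nabla_xV\rangle-\operatorname{div}_x\eta$. Integration by parts in $x$ gives
$$
\mathbb E\Delta=0,\qquad\mathbb E[F\Delta]=\mathbb E\langle\nabla_xF,\eta\rangle,\qquad\mathbb E\Delta^2=\mathcal T+\mathbb E\langle\nabla_x^2V\eta,\eta\rangle .
$$
Summing (19) with $\phi=b_e\eta_e$ gives $\mathbb E\langle bx,\Gamma bx\rangle=\mathcal T+o(|b|^2)$. By (18), $\mathbb E[(\Theta-\theta)\langle\eta,A\eta\rangle]=o(|b|^2)$. With (17) and (24), these yield
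$$
\mathbb E[F\Delta]=2\mathcal T+\mathcal R+o(|b|^2),\qquad\mathbb E\Delta^2=2\mathcal T+\mathcal R+o(|b|^2).
$$
Therefore
$$
\operatorname{Var}F\ge2\mathbb E[F\Delta]-\mathbb E\Delta^2=2\mathcal T+\mathcal R+o(|b|^2).
$$
Comparing with (25), the term $\mathcal R$ cancels, and
$$
\mathcal T\le2\sum_e\frac{b_e^2s_e^2}{2-d_e}+o(|b|^2).
$$
By (20), the diagonal terms of $\mathcal T$ sum to $\sum_eb_e^2(s_e^2+o(1))$. Subtracting them gives (23).

**Step 4: the whole matrix.** Apply (21) with $t=0$, $\delta=1/2$ and $\tau=(\Gamma^{\rm row}+\Gamma^{\rm col})/2$. Use (20) for pairs within one entry. For the other pairs, use (23) on every row and column, with $b_e=|a''_e|$. Up to $o(|a''|^2)$, the second term of (21) is at most
$$
\sum_ea_e''^2s_e^2\Big(4+\frac{2d_e}{2-d_e}\Big)\le4\sum_e\frac{a_e''^2s_e^2}{1-d_e/3}.
$$
The last inequality is equivalent to $d_e^2\le d_e$.

Split $a_e=a'_e+a''_e$ in the ratio $(1-d_e):(1-d_e/3)$. The first two terms of (21) then sum to at most
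$$
\sum_e\frac{4a_e^2s_e^2}{2-4d_e/3}+o(|a|^2),
$$
which is (16). ∎

## IV. The Replacement Argument and the Rate Function

We now prove Theorem 1. Write $Z[\mu]$ for the partition function with $\mu$ at every site. Constants may now also depend on the fixed quantities in (9).

Permutations of lines, together with multiplication by $i$ when $\beta=2$, preserve $w$. They act transitively on the sites.

### A. The lower bound

Put
$$
J_-(p)=L(\omega_0)-\frac12\log s_0+\frac{s_0}2(p-p_0).
$$
For every $\omega>0$,
$$
\min_{0\le p\le1/s_0}\Big\{J_-(p)-\frac12\log(p+\omega)\Big\}\le L(\omega).\tag{26}
$$
Indeed, if $\omega\le1/s_0$, take $p=1/s_0-\omega$. The bracket is then the tangent line at $\omega_0$ of the convex function $L$. For larger $\omega$, take $p=0$ and use that $L(\omega)+\frac12\log\omega$ is increasing, by (8).

Fix $\epsilon>0$. Let the sites of a set $T$ carry $\gamma_{p_f}$, with $p\in[0,1/s_0]^T$. Let the other sites carry uniform laws $\nu_{a_f}$. Define
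$$
\Psi(p)=\log Z+\sum_{f\in T}\big(J_-(p_f)+\epsilon p_f^2\big).
$$
This function is $2\epsilon$-strongly convex. Let $U_T$ be the average of $\exp(\min\Psi)$ over independent $a_f$ drawn from the mixing law of $\nu$. Then $U_\emptyset=Z[\nu]$.

Take $e\notin T$ and fix all $a_f$ with $f\ne e$. Let $\Psi_a$ denote $\Psi$ with $\nu_a$ at $e$. Let $p^*$ minimize $\Psi_0$, and put $\omega^*=\omega_e(p^*)$. Proposition 5(a,c), and (8) applied to $\nu_a$, give uniformly in $a$
$$
\Psi_a(p)\ge\Psi_0(p^*)+\epsilon|p-p^*|^2+\log\int e^{-\omega^*x^2/2}\nu_a(\mathrm dx)-\frac C{\sqrt N}|p-p^*|-o(1).
$$
Minimize in $p$, exponentiate, and average over $a$. The result is at least $\exp[\Psi_0(p^*)+L(\omega^*)-o(1)]$.

By (26) and Proposition 5(a), there is $p_e\in[0,1/s_0]$ such that the function $\Psi$ for the set $T\cup\{e\}$ satisfies
$$
\Psi(p^*,p_e)\le\Psi_0(p^*)+L(\omega^*)+\epsilon/s_0^2+o(1).
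$$
Hence $U_T\ge e^{-\epsilon/s_0^2-o(1)}U_{T\cup\{e\}}$.

When $T$ contains every site, convexity and symmetry make the minimizer constant. After $n$ steps we obtain
$$
\frac1n\log Z[\nu]\ge\min_{0\le p\le1/s_0}\Big\{\frac1n\log Z[\gamma_p]+J_-(p)\Big\}-\frac\epsilon{s_0^2}-o(1).
$$
By (10), $Z[\nu]$ is at most the probability we want. By (10) and a dilation,
$$
Z[\gamma_p]\ge(1-t)^{\kappa N^2}t^{n/2}\,\gamma_p^{\otimes n}\{\|X\|^2\le N\}.
$$
Let $N\to\infty$, then $\epsilon\to0$, then $\kappa\to0$, and finally $t\to1$. By (5),
$$
\liminf\frac1n\log\mathrm{Prob}[\lambda_{\max}\le\zeta N]\ge\min_{0\le p\le1/s_0}\{G(p)+J_-(p)\}.
$$
By (6) and (9), the convex function $G+J_-$ is stationary at $p_0$. Its value there is $K(\Omega_0)+L(\omega_0)=-I(\zeta)$.

### B. The upper bound

**Reduction to one measure.** Put
$$
z_0=\frac{1-d_0}{d_0\sqrt{\omega_0}},\qquad\sigma=z_0\delta_0+\gamma_0 .
$$
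Then $\int e^{-\omega x^2/2}\sigma(\mathrm dx)=z_0+\omega^{-1/2}$. By (8), $e^L$ lies below its tangent line in the variable $\omega^{-1/2}$. By (9), this says
$$
e^{L(\omega)}\le e^{L(\omega_0)}\,\frac{z_0+\omega^{-1/2}}{z_0+\omega_0^{-1/2}}\qquad\text{for all }\omega>0 .
$$
Both $\nu$ and $\sigma$ are mixtures of even log-concave measures. We can therefore replace $\nu$ by $\sigma$ one site at a time, applying Proposition 5(a) with the components at the other sites fixed. This gives
$$
\frac1n\log Z[\nu]\le L(\omega_0)-\log(z_0+\omega_0^{-1/2})+\frac1n\log Z[\sigma]+o(1).\tag{27}
$$

Next put
$$
J_+(p)=\frac32\log\big(1+(z_0^2p)^{1/3}\big),\qquad J_+'(p)=\frac1{2\big(p+(p/z_0)^{2/3}\big)}.
$$
Direct substitution shows that
$$
z_0+\omega^{-1/2}=e^{J_+(p)}(p+\omega)^{-1/2}\qquad\text{at }p=z_0\omega^{3/2}.\tag{28}
$$

**Uniqueness of the optimal profile.** With $C$ as in Proposition 5, choose $p_\pm>0$ so that $(p_-/z_0)^{2/3}<1/(2C)$ and $(p_+/z_0)^{2/3}>2C$. Let the sites of $T$ carry $\gamma_{p_f}$, with $p\in[p_-,p_+]^T$. Let each other site carry $\delta_0$ or $\gamma_0$. Define
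$$
\Psi(p)=\log Z+\sum_{f\in T}J_+(p_f).
$$
Then $\partial_f\Psi=J_+'(p_f)-s_f/2$. By Proposition 5(b), the gradient points into the box on every face, with normal component bounded away from zero. By (11), $\|\nabla^2\Psi\|\le C$.

By Proposition 6, the Hessian of $\Psi$ is at most the diagonal matrix with entries
$$
\frac{3s_f^2}{2(3-2d_f)}+J_+''(p_f)+o(1).\tag{29}
$$
At a critical point, $1/s_f=p_f+(p_f/z_0)^{2/3}$. This gives
$$
J_+''(p_f)=-\frac{s_f^2(3-d_f)}{6(1-d_f)},
$$
so that (29) equals
$$
-\frac{s_f^2d_f^2}{3(3-2d_f)(1-d_f)}+o(1).
$$
This is negative and bounded away from zero, since $p_f\in[p_-,p_+]$.

Every critical point is therefore a nondegenerate local maximum. The ascending gradient flow preserves the box, and each trajectory converges to such a point. The basins of attraction are relatively open and the box is connected. So there is exactly one critical point $p^*$, and it is the global maximizer.

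The gradient of $\Psi$ is $C$-Lipschitz, and the main term of (29) is continuous in $(p_f,s_f)$. Hence there are constants $r_0,c_0>0$, independent of $N$, such that the Euclidean ball of radius $r_0$ about $p^*$ lies inside the box and
$$
\Psi(p)\le\Psi(p^*)-c_0|p-p^*|^2\qquad\text{on this ball}.\tag{30}
$$

**Replacement.** Let $U_T$ now be the sum of $\exp(\max\Psi)$ over all assignments of $\delta_0$ or $\gamma_0$ to the sites outside $T$, with a factor $z_0$ for each $\delta_0$. Then $U_\emptyset=Z[\sigma]$.

Take $e\notin T$ and fix the other assignments. Let $\Psi_0$ and $\Psi_1$ be the functions with $\delta_0$ and $\gamma_0$ at $e$. Let $p^*$ maximize $\Psi_0$, and put $\omega^*=\omega_e(p^*)$. By Proposition 5(a,c), on the ball in (30),
$$
\Psi_1=\Psi_0-\frac12\log\omega^*+o(1).
$$
By (30), $\Psi_1$ has a local maximum in the interior of this ball. By uniqueness, it is the global maximum of $\Psi_1$. Therefore
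$$
z_0e^{\max\Psi_0}+e^{\max\Psi_1}=e^{\Psi_0(p^*)+o(1)}\big(z_0+(\omega^*)^{-1/2}\big).
$$
Put $p_e=z_0(\omega^*)^{3/2}$, which lies in $[p_-,p_+]$. By (28) and Proposition 5(a), the right side equals $e^{\Psi(p^*,p_e)+o(1)}$, where $\Psi$ belongs to the set $T\cup\{e\}$. Hence $U_T\le e^{o(1)}U_{T\cup\{e\}}$.

When $T$ contains every site, uniqueness and symmetry make the maximizer constant. By (10) and (5),
$$
\limsup\frac1n\log Z[\sigma]\le\sup_{p>0}\{G(p)+J_+(p)\}.
$$
By (6), the derivative of $G+J_+$ has the sign of $\omega(p)-(p/z_0)^{2/3}$. This function is decreasing. It vanishes at $p_0$, because (9) gives $p_0=z_0\omega_0^{3/2}$. By (6) and (28), the supremum equals
$$
K(\Omega_0)+\log(z_0+\omega_0^{-1/2}).
$$
With (27), we conclude that $\limsup n^{-1}\log Z[\nu]\le-I(\zeta)$.

Now use (10) and let $\kappa\to0$. For every $t<1$,
$$
\limsup\frac1n\log\mathrm{Prob}[\lambda_{\max}\le t\zeta N]\le-I(\zeta).
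$$
This holds for all $\zeta<x_+\mathbb E\xi^2$. Continuity of $I$ gives the upper bound and completes the proof of Theorem 1. ∎

## V. Results for Heavy Tails

We prove Corollary 2. The Appendix shows that, as $\omega\downarrow0$,
$$
K(x_+\omega)=\frac\omega2+(k_c+o(1))\omega^{3/2},\qquad k_c=\frac2{3c^{1/4}\sqrt{x_+}}.\tag{31}
$$

Let $\mathbb E\xi^2=1$ and put $R(\omega)=L(\omega)+\omega/2$. This function is nonnegative and non-decreasing, and
$$
R(\omega)=\frac\omega2\int_0^\infty(1-e^{-\omega t/2})\,\mathrm{Prob}[\xi^2>t]\,\mathrm dt+O(\omega^2).\tag{32}
$$
For $\zeta=x_+(1-\delta)$, stationarity gives $K'(\Omega_0)\le1/(2\zeta)$. Hence $\Omega_0\to0$ as $\delta\to0$, and
$$
I(\zeta)=\max_{\omega=o(1)}\Big\{\frac{\delta\omega}2-(k_c+o(1))\omega^{3/2}-R(\omega)\Big\}.\tag{33}
$$
Without $R$, the maximum is asymptotic to $\delta^3/(54k_c^2)=\sqrt c\,x_+\delta^3/24$. It is attained near $\omega=(\delta/3k_c)^2$.

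If the tail of $\xi$ is $o(x^{-3})$, then (32) gives $R=o(\omega^{3/2})$. This proves one direction of (a).

Otherwise, restrict the integral in (32) to $t\le1/\omega$. This shows that $R(\omega_j)\ge\epsilon\omega_j^{3/2}$ for some $\epsilon>0$ and some sequence $\omega_j\to0$. Choose $\delta_j$ with $(\delta_j/3k_c)^2=2\omega_j$. For $\omega\le\omega_j$, the first two terms of (33) fall short of their maximum by a fixed factor. For $\omega\ge\omega_j$, the term $R$ subtracts at least a fixed multiple of $\delta_j^3$. The cubic asymptotics therefore fail along $\delta_j$, which completes (a).

For $2<\alpha<3$, formula (32) gives $R(\omega)\sim B(\omega/2)^{\alpha/2}$, which dominates $\omega^{3/2}$. So $I\sim\max_{v\ge0}(\delta v-Bv^{\alpha/2})$.

For $0<\alpha<2$, integration of the tail gives $-L(\omega)\sim B(\omega/2)^{\alpha/2}$. As $\zeta\to\infty$, we have $K(\Omega_0)\le-L(\Omega_0/\zeta)\to0$, and hence $\Omega_0\to0$. So $I\sim\max_{v\ge0}(Bv^{\alpha/2}-\zeta v/x_+)$.

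Evaluating these two maxima proves (b). ∎

## VI. Conclusions

For i.i.d. symmetric unimodal entries, the left rate function of $\lambda_{\max}$ is given by (4) at every position of the barrier. The aspect ratio enters through the universal function $K$. The entry law enters through the Laplace transform of $\xi^2$.

Some assumption on the law is necessary. For $\pm1$ entries, $\lambda_{\max}\ge M$. The probability then vanishes for $\zeta<1/c$ and large $N$, whereas (4) is finite. We have not determined the rate for laws that are not symmetric unimodal, nor the spectral density of the conditioned non-Gaussian matrix.

## Appendix: The Function $K$

For standard Gaussian entries and a barrier at $y\le x_+$, the rate in (1) is the excess of the minimal Coulomb energy on $[0,y]$ over the unconstrained minimum. The unique minimizer is [4, 6]
$$
\hat f(x)=\frac1{2\pi}\sqrt{\frac{x-L_1}{y-x}}\;\frac{A-x}x,\qquad L_1<x<y .
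$$
Its parameters satisfy $A\sqrt{L_1}=(1/c-1)\sqrt y$, $A\ge y$ and $\int\hat f=1$.

Put
$$
\varrho=1+c+u,\qquad D=(u+2)(u+2c)=\varrho^2-(1-c)^2,\qquad\Pi=8c(1+c)+12cu-u^3 .
$$
With $y$ as in (2), the three conditions are solved by
$$
L_1=y-\frac{2u}c=\frac{(1-c)^2y}{\varrho^2},\qquad A=\frac\varrho c .
$$
The first condition is immediate. For the other two,
$$
A-y=\frac{\varrho(4c-u^2)}{cD}\ge0,\qquad\int\hat f=\frac A2\Big(1-\sqrt{L_1/y}\Big)-\frac{y-L_1}4=1 .
$$
The first moment is given by
$$
c\int x\hat f(x)\,\mathrm dx=\frac c{16}(y-L_1)(4A-L_1-3y)=\frac{u\Pi}{4cD}=1-d .
$$

At a fixed barrier $\zeta$, the parameter $p$ in (5) enters the energy only by multiplying the first moment. Since the minimizer is unique, $G'(p)=-(1-d)/(2p)$. Equivalently, $-y\,\mathrm dg/\mathrm dy=d$. Together with $g(x_+)=0$, this gives the integral in (2). Equation (6) follows from $p+\omega(p)=p/(1-d)$.

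Differentiating (3) gives
$$
2K'(\Omega)=\frac{1-d}y=\frac\Pi{8\varrho^2},\qquad\text{while}\qquad\Omega=\frac{2(4c-u^2)^2}{c\,\Pi}\cdot\frac{\varrho^2}D .
$$
On $[0,2\sqrt c]$, the function $\Pi$ is increasing and $\varrho^2/D$ is non-increasing. So $\Omega$ decreases strictly from $1+1/c$ to $0$.

The derivative of $\Pi/\varrho^2$ has the sign of $-4c(1+c)-12cu-3(1+c)u^2-u^3$, which is negative. Hence $K'$ increases strictly with $\Omega$. Since $d$ decreases from $1$ to $0$, it also follows that $y$ increases from $0$ to $x_+$. This proves (7) and the monotonicity of $\omega(p)$.

Finally, let $v=2\sqrt c-u\to0$. Then
$$
d\sim\frac{v^2}{\sqrt c\,(1+\sqrt c)^2},\qquad1-\frac y{x_+}\sim\frac{2v}{(1+\sqrt c)^2}.
$$
Thus $\Omega\sim x_+d$ and $2x_+K'(\Omega)-1\sim2\sqrt d/(c^{1/4}\sqrt{x_+})$. Integration gives (31).
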